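# The Exact Bag Size for Learning by Subsampled Voting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Subsampled bagging trains classifiers on small random bags of a data set and relabels the data by majority vote. We ask how large the bags must be if adding voters is to drive the error to zero, at a rate independent of the size and dimension of the data. For data in the unit ball with margin $\gamma$, some base learner achieves this with bags of size $s$ if and only if $s>1/(4\gamma^2)$. Above this threshold, the error is at most a power of the adversarial label-noise level plus a power of the inverse number of voters. At or below it, every base learner has an error floor that no number of voters removes, even on clean data. For kernel methods with $s=O(1/\gamma)$ and small $\gamma$, the floor is a constant.

## 1. Introduction

A classifier trained on $s$ examples with margin $\gamma$ has worst-case error of order $\min\{1,1/(\gamma^2s)\}$. One may hope that a vote among many such classifiers does much better. Laxman, Mittal and Venkatesan (2013) built the algorithm SubSVMs on this idea. It trains SVMs on $J$ small class-balanced bags of label-manipulated data and relabels every point by majority. Their error-correction theorem states a bound that tends to zero with $J$ and involves neither the size nor the dimension of the data.

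That proof applies Hoeffding's inequality to an error rate averaged over the points, whereas a vote needs an advantage at each point. In fact the error of SubSVMs need not tend to zero (Section 2). This leaves the underlying question open: *for which bag sizes does any base learner have such a guarantee?*

In this paper we show that the answer is exactly
$$s>\frac1{4\gamma^2}.$$
The threshold is smaller than one might expect. Every labeling of $\lfloor1/\gamma^2\rfloor$ orthonormal vectors has margin $\gamma$, so a bag of threshold size may see only about a quarter of a set of unrelated labels.

Our algorithm, SubSimplex, lets a bag express a preference only when its points share a label and have nearly equal inner products with each other and with the test point. Such a bag can be wrong. Above the threshold, however, the points that it misleads form similar configurations with strictly larger inner products, and these can be made to outvote it. The matching lower bound holds for arbitrary base learners. We also bound the error for bags far below and far above the threshold.

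**Related Work:** Bagging is due to Breiman (1996). Optimality results for majority votes, such as those of Larsen (2023) and Rawal and Zhivotovskiy (2026), use bags that grow with the training set. It is classical that $O(1/\gamma^2)$ well-chosen examples determine a separator (Novikoff, 1962; Gärtner and Jaggi, 2009). This explains the order of our upper bound, but those examples are selected by inspecting all the data.

The closest lower bounds concern statistical queries. Dagan and Feldman (2020) show that learning margin classifiers from non-adaptive single-example queries has complexity $\exp(\gamma^{-\Omega(1)})$. Their algorithms may combine answers arbitrarily, but their bound is finite, so it excludes no bag size when the number of voters is unrestricted. Feldman and Ghazi (2017) separate queries on $k$ examples from queries on $k+1$ examples, using affine subspaces over finite fields. We know of no earlier threshold of this kind for margin classifiers.

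Several tools are borrowed:

- Treating a vote as the sign of a polynomial goes back to Minsky and Papert (1969).
- Ramsey's theorem is used to make algorithms order-invariant by Moran, Snir and Manber (1985), and to find positively correlated cliques of vectors by Bukh (2016).
- Appendix A adapts moment matching from support-size estimation (Raskhodnikova et al., 2009; Wu and Yang, 2019), with quadratically spaced nodes as in Špalek (2008).
- Appendix B uses a known noise-tolerant form of weighted majority (Littlestone and Warmuth, 1994; Auer and Long, 1999).

## 2. Bag-size problem in learning

Let $\mathbf D=\{(x_i,y_i):i=1,\dots,\ell\}$ be a list of examples, with repetitions allowed and both labels $\pm1$ present. The $x_i$ lie in the unit ball of some $\mathbb R^d$. We say that $\mathbf D$ has *margin* $\gamma$ if $y_i(\langle w,x_i\rangle+b)\ge\gamma$ for all $i$, for some unit vector $w$ and offset $b$.

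We use the error model of Laxman et al. Let $\beta$ be the fraction of points in the minority class. The learner receives a version $\widehat{\mathbf D}$ in which an adversary has flipped at most $\rho\beta\ell$ labels, where $0\le\rho<1$.

*Class-balanced sampling* picks a class by a fair coin and then a uniform point of that class. Write $Q$ and $\widehat Q$ for the resulting distributions on the labeled examples of $\mathbf D$ and $\widehat{\mathbf D}$. A class $Y$ and its corrupted version $\widehat Y$ satisfy $|Y\triangle\widehat Y|\le\rho|Y|$. Their uniform distributions are therefore at total variation distance $1-|Y\cap\widehat Y|/\max(|Y|,|\widehat Y|)\le\rho$. Hence
$$d_{\rm TV}(Q,\widehat Q)\le\rho.\tag{1}$$

**Definition 1 (Base learner).** A *base learner* with bag size $s$ is any function $A(S,x)\in[-1,1]$ of a bag $S$ of $s$ labeled examples and a point $x$, defined in every dimension. It casts a random vote in $\{\pm1\}$ with mean $A(S,x)$. It is a *kernel learner* if it depends only on the labels in $S$ and the inner products among the points of $S$ and $x$.

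Linear SVMs and Gaussian SVMs with a fixed bandwidth are kernel learners.

**Definition 2 (Worst-case error).** Draw $J$ independent bags from $\widehat Q^s$. Relabel each point by the majority of the $J$ independent votes, breaking ties by a fair coin. Let $\mathrm{Err}(A,J,\rho)$ be the probability that an example drawn from $Q$ receives the wrong label, in the supremum over all dimensions, all $\mathbf D$ with margin $\gamma$, and all allowed $\widehat{\mathbf D}$.

This is the balanced error. The ordinary error is at most twice as large, and the two coincide in our lower bounds. Taking the supremum after fixing $J$ is essential, since with $J\gg\ell$ single-example bags can memorize clean data.

The votes at $x$ are independent with common mean $F(x)=\mathbb E_S A(S,x)$, which we call the *score*.

**Lemma 3 (Scores and votes).** *Let $x$ have true label $y$, and let $\tau\ge0$. If $yF(x)\ge\tau$, the majority errs at $x$ with probability at most $e^{-J\tau^2/2}$. If $yF(x)\le\tau$, it errs with probability at least $(1-J\tau)/2$.*

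The first claim is Hoeffding's inequality. The second follows by coupling the votes with $J$ fair coins.

For example, put the negative class at $(-1,0)$. Put the positive class at $(1,0)$, except for a fraction $1/(2s)$ of it at $(-3/5,4/5)$. The margin is $1/\sqrt5$. For $s\ge4$, with probability at least $5/8$ a bag contains both classes and misses the rare point. Its hard-margin linear SVM then misclassifies that point. So SubSVMs has error at least $1/(8s)$ for every $J$, and a different base learner is needed.

## 3. The SubSimplex algorithm

Assume that $4\gamma^2s>1$, and fix an integer $n\ge s$ with
$$3/n<4\gamma^2-1/s.\tag{2}$$

**Definition 4 (Level).** A tuple of at least two points *has level* $q\in\{0,\dots,n+1\}$ if the inner products between all its distinct positions lie in $[(q-1)/n,\,q/n)$. Points may repeat, and a tuple need not have a level.

The algorithm uses weights $0<W_0<\dots<W_{n+1}=W$, which we specify in (3).

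> **Algorithm 1 [SubSimplex]**
>
> *Training.* Draw $J$ class-balanced bags of size $s$ from $\widehat{\mathbf D}$.
>
> *Voting.* Suppose that all examples in a bag have the same label $y$, and that its points together with $x$ have a level $q$. Then the bag votes $y$ at $x$ with probability $\frac12(1+W_q/W)$, and $-y$ otherwise. Every other bag votes by a fair coin.
>
> *Relabeling.* Give each $x_i$ the majority label.

### 3.1 Error correction analysis

We begin with clean data. The first observation is that every sufficiently long list of points contains a large tuple with a level.

**Lemma 5 (Levels exist).** *There is $N=N(n)$ such that every list of $N$ points in the unit ball contains an $(n+1)$-tuple that has a level.*

*Proof.* Color each pair of positions by its level, using an extra color for inner products below $-1/n$. By Ramsey's theorem, for large $N$ some $n+1$ positions are monochromatic. They cannot have the extra color, since the sum of their points would then have negative squared norm. ∎

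The next lemma is the only place where the margin is used.

**Lemma 6 (Wrong votes point to higher levels).** *Let $x_1,\dots,x_s$ belong to one class of $\mathbf D$, and $u_1,\dots,u_{n+1}$ to the other. Suppose that $(x_1,\dots,x_s,u_j)$ has level $q$ for every $j$, and that $(u_1,\dots,u_{n+1})$ has level $q'$. Then $q'>q$.*

*Proof.* The two means satisfy
$$\|\bar x\|^2\le\frac1s+\frac qn,\qquad \|\bar u\|^2\le\frac1n+\frac{q'}n,\qquad \langle\bar x,\bar u\rangle\ge\frac{q-1}n.$$
They lie on opposite sides of a slab of width $2\gamma$. Therefore
$$4\gamma^2\le\|\bar x-\bar u\|^2\le\frac1s+\frac{q'-q+3}n,$$
and (2) gives $q'>q$. ∎

We now turn this into a statement about probabilities. For an example $(x,y)$ of $\mathbf D$ and a bag $S\sim Q^s$, define:

- $B_q(x)$, the probability that all labels in $S$ are $-y$ and $(S,x)$ has level exactly $q$;
- $G_q(x)$, the probability that all labels in $S$ are $y$ and $(S,x)$ has a level that is at least $q$.

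In particular $G_{n+2}=0$. Put $K=\binom N{s+1}$.

**Lemma 7 (Correct bags).** *Let $E$ be a subset of one class with $Q(E)\ge\pi>0$. Suppose that no $(n+1)$-tuple from $E$ has a level below $q$. Then $G_q(x)\ge\pi^s/K$ for some $x\in E$.*

*Proof.* Draw $N$ independent points from $Q$ conditioned on $E$. By Lemma 5 and $n\ge s$, some $s+1$ of them have a level that is at least $q$. By symmetry and a union bound, the first $s+1$ do so with probability at least $1/K$. This remains true for some fixed value $x$ of the last of these points. Finally, a bag from $Q^s$ lies in $E$ with probability at least $\pi^s$. ∎

Fix $\varepsilon\in(0,1]$, and define recursively
$$
\begin{gathered}
g_0=\frac{(\varepsilon/2)^s}K,\qquad W_0=\frac2{g_0},\\
\tau_q=\frac1{(n+2)W_q},\qquad g_{q+1}=\frac{(\varepsilon\tau_q)^s}K,\qquad W_{q+1}=\frac{W_q+2}{g_{q+1}}.
\end{gathered}\tag{3}
$$
Call a point *exceptional* if it belongs to one of the $n+3$ sets
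$$X_{-1}=\{G_0<g_0\},\qquad X_q=\{B_q\ge\tau_q,\ G_{q+1}<g_{q+1}\}\quad(0\le q\le n+1).$$

**Lemma 8 (Few exceptions).** *Each of these sets has $Q$-measure less than $\varepsilon$.*

*Proof.* If $Q(X_{-1})\ge\varepsilon$, its intersection with one class has measure at least $\varepsilon/2$. Lemma 7 then gives a point of $X_{-1}$ with $G_0\ge g_0$, a contradiction.

Suppose that $Q(X_q)\ge\varepsilon$ for some $q\ge0$. Averaging over bags yields a single bag that prefers the wrong label, at level $q$, on a set $E\subseteq X_q$ with $Q(E)\ge\varepsilon\tau_q$. All points of $E$ belong to the class opposite to that bag. By Lemma 6, no $(n+1)$-tuple from $E$ has a level below $q+1$. Lemma 7 gives a point of $E$ with $G_{q+1}\ge g_{q+1}$, again a contradiction. ∎

Consider a non-exceptional example $(x,y)$. The quantity $W\cdot yF(x)$ is the expected weight of correct preferences minus $\sum_qW_qB_q(x)$. Call level $q$ *heavy* if $B_q(x)\ge\tau_q$. The levels that are not heavy contribute at most $1$ to this sum.

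If no level is heavy, the correct weight is at least $W_0g_0=2$. Otherwise, let $q$ be the highest heavy level. Then $G_{q+1}(x)\ge g_{q+1}>0$, so $q\le n$. The heavy levels correspond to disjoint events and together contribute at most $W_q$. The correct weight is at least $W_{q+1}g_{q+1}=W_q+2$. In both cases,
$$yF(x)\ge1/W.$$

By (1), label errors change each score by at most $2s\rho$. If $4s\rho W\le1$, Lemmas 3 and 8 therefore give
$$\mathrm{Err}\le(n+3)\varepsilon+\exp\!\left(-\frac J{8W^2}\right).\tag{4}$$

By (3), $W\le(C_1/\varepsilon)^{C_2}$, where $C_1$ and $C_2$ depend only on $s$ and $\gamma$. Put $\theta=\rho+1/J$ and $\varepsilon=C_1\theta^{1/(3C_2)}$. For small $\theta$ we have $\varepsilon\le1$ and $W\le\theta^{-1/3}$, and hence $4s\rho W\le1$ and $J/W^2\ge\theta^{-1/3}$. Larger values of $\theta$ are absorbed into the constant below. We obtain the first half of the main result.

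**Theorem 9 (Sufficiency).** *Let $s>1/(4\gamma^2)$. There are $C,a>0$, depending only on $s$ and $\gamma$, such that for every $J$ and $\rho$, SubSimplex with suitable weights satisfies*
$$\mathrm{Err}(A,J,\rho)\le C(\rho+1/J)^a.$$

SubSimplex is a kernel learner. The bound does not depend on $\ell$, $d$ or the class imbalance $\beta$.

### 3.2 Importance of the bag size

Our hard data sets consist of standard basis vectors, with repetitions and consistent labels. If one class uses exactly $k$ distinct vectors, their normalized sum takes the value $1/\sqrt k$ on that class and $0$ on the other. Thus
$$\text{the margin is at least }\gamma\text{ if one class uses at most }1/(4\gamma^2)\text{ distinct vectors.}\tag{5}$$
Any two class distributions with finite disjoint supports and rational probabilities can be realized by classes of equal size. Class-balanced and uniform sampling then agree.

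It is convenient to give the learner more information. Draw indices $\mathbf i=(i_1,\dots,i_s)$ from the positive class and $\mathbf j=(j_1,\dots,j_s)$ from the negative class. A class-balanced bag is obtained by choosing $(e_{i_r},+1)$ or $(e_{j_r},-1)$ with a fair coin at each position $r$. Let $v(\mathbf i,\mathbf j,t)$ be the expected vote at $e_t$, averaged over these coins and over permutations of $\mathbf i$ and of $\mathbf j$. Then $F(e_t)=\mathbb E\,v(\mathbf i,\mathbf j,t)$.

The next lemma shows that a strong preference on one bag is visible in the score of some small data set.

**Lemma 10 (Polarization).** *Let $f(\mathbf i,\mathbf j)$ be symmetric within each of its two $s$-tuples. For finite measures $\mu,\nu$, put $H(\mu,\nu)=\int f\,d\mu^s\,d\nu^s$. Fix $\mathbf i^*,\mathbf j^*$, and for $T,T'\subseteq[s]$ put*
$$b_T=\frac1s\sum_{r\in T}\delta_{i_r^*},\qquad b'_{T'}=\frac1s\sum_{r\in T'}\delta_{j_r^*}.$$
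*Then, for all $\mu$ and $\nu$,*
$$4^{-s}\sum_{T,T'}|H(\mu+b_T,\nu+b'_{T'})|\ge(2e)^{-2s}|f(\mathbf i^*,\mathbf j^*)|.$$

*Proof.* Expand $\sum_{T,T'}(-1)^{|T|+|T'|}H(\mu+b_T,\nu+b'_{T'})$ by multilinearity. Only the terms that use each of the $2s$ point masses survive. Their sum is $(s!/s^s)^2f(\mathbf i^*,\mathbf j^*)$, and $s!/s^s\ge e^{-s}$. ∎

Now suppose that $s\le1/(4\gamma^2)$, and fix $A$ and $J$. Let $k$ be a large integer, and let $\tilde v$ be $v$ rounded to the nearest multiple of $1/k$.

*Step 1: removing the names of the coordinates.* Color each subset of $[d]$ of size at most $2s+1$ by the list of values of $\tilde v$ on tuples that use exactly its elements, listed by order pattern. The number of colors does not depend on $d$. By the hypergraph Ramsey theorem, for large $d$ there is a set $I$ of $2s+k$ indices on which $\tilde v(\mathbf i,\mathbf j,t)$ depends only on the order and equality pattern of its arguments.

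Call a pattern *admissible* if $\mathbf i$ and $\mathbf j$ share no index and $t$ occurs in neither. Let $M$ be the largest value of $|\tilde v|$ on an admissible pattern. We can choose $\mathbf i^*,\mathbf j^*$ in $I$, and a set $U$ of $k$ consecutive elements of $I$, so that $(\mathbf i^*,\mathbf j^*,t)$ has this maximizing pattern for every $t\in U$.

*Step 2: finding data with a strong score.* Apply Lemma 10 to $f=\tilde v(\cdot,\cdot,t)$ with $\mu=\nu=0$ and $t\in U$. Normalizing nonzero measures $b_T,b'_{T'}$ to probability distributions can only increase $|H|$. We obtain two class distributions, each on at most $s$ vectors, whose rounded score $F_0$ satisfies
$$|F_0|\ge\kappa M,\qquad\kappa=36^{-s}.$$
If $M=0$, take $T=T'=[s]$. The value $F_0$ is the same for every $t\in U$.

*Step 3: adding points with the opposite label.* Choose $\sigma\in\{\pm1\}$ with $\sigma F_0=-|F_0|$. In class $\sigma$, replace a fraction $\varepsilon=\kappa/(2s)$ of the distribution by the uniform distribution on $\{e_t:t\in U\}$. The other class still uses at most $s$ vectors, so by (5) these clean data have margin $\gamma$.

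Fix $t\in U$. With probability at least $1-s\varepsilon\ge1/2$ no drawn index lies in $U$, and the conditional mean of $\tilde v$ is then $F_0$. Otherwise the pattern is still admissible unless $t$ itself is drawn, which has probability at most $s/k$. Hence
$$\sigma F(e_t)\le-\frac{\kappa M}2+s\varepsilon M+\frac sk+\frac1k=\frac{s+1}k.$$
The points indexed by $U$ have $Q$-measure $\varepsilon/2$. By Lemma 3, the error is at least $\frac\varepsilon4\big(1-J(s+1)/k\big)$. Letting $k\to\infty$ proves the second half of the main result.

**Theorem 11 (Necessity).** *Let $s\le1/(4\gamma^2)$. For every base learner $A$ and every $J$,*
$$\mathrm{Err}(A,J,0)\ge\frac{36^{-s}}{8s}.$$

**Corollary 12 (Exact threshold).** *We have $\inf_{A,J}\mathrm{Err}(A,J,0)=0$ if and only if $s\ge\lfloor1/(4\gamma^2)\rfloor+1$.*

## 4. Bags far from the threshold

The floor in Theorem 11 is exponentially small, so it does not rule out tiny bags when moderate accuracy suffices. For kernel learners the floor is much higher.

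**Theorem 13 (Small bags).** *Let $m=\lfloor1/(4\gamma^2)\rfloor$ and $s\le m/41$. For every kernel learner $A$ and every $J$,*
$$\mathrm{Err}(A,J,0)\ge\frac1{12}\min\left\{\frac1{56},\ \frac m{3280\,s^2}\right\}.$$

The floor is thus $\Omega(\min\{1,(\gamma s)^{-2}\})$ in this range, which is a constant when $s=O(1/\gamma)$. The proof is in Appendix A.

In the other direction, the exponent that we obtain in Theorem 9 is extremely small. A constant factor more in bag size makes the dependence on label errors uniform in $\gamma$.

**Theorem 14 (Larger bags).** *Let $s\ge640/\gamma^2$ and $0<\rho<1$. There is a kernel learner $A$ such that $\mathrm{Err}(A,J,\rho)\le10\rho^{1/3}$ for all $J\ge J_0(s,\rho)$.*

The proof is in Appendix B.

## 5. Conclusions

A vote among independently trained copies of one base learner can have uniformly vanishing error on margin-$\gamma$ data exactly when the bags hold more than $1/(4\gamma^2)$ examples. This is a statement about what voting can achieve. The number of voters in our analysis of SubSimplex is far too large for practice, and the lower bounds let the dimension grow with $J$.

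Two quantitative questions remain open. We do not know whether the constant floor of Theorem 13 extends from $s\approx1/\gamma$ to $s\approx1/\gamma^2$. Nor do we know whether a bag size independent of $\rho$ can give error $O(\rho)$.

## Appendix A. Proof of Theorem 13

On orthonormal data, and at a test point outside the bag, a kernel learner sees only which drawn examples coincide. So $v$ is a function $f(\mathbf i,\mathbf j)$ of the equality patterns within $\mathbf i$ and within $\mathbf j$. Let $M=\max|f|$. Define $H$, $b_T$ and $b'_{T'}$ as in Lemma 10, using a maximizing pair of tuples.

We allow one class to have a *diffuse* part, whose draws are distinct from each other and from everything else. Replacing it by the uniform distribution on $k$ new basis vectors changes the score at those vectors by $O(s^2/k)$. We let $k\to\infty$ at the end. Put
$$h=m/41\ge s,\qquad\varepsilon=\min\{1/56,\ h/(80s^2)\}.$$

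**Extrapolation weights.** Let $t_j=1+j^2$ for $0\le j\le s$. Lagrange interpolation gives $P(0)=\sum_jL_jP(t_j)$ for every polynomial $P$ of degree at most $s$, where $L_j=\prod_{i\ne j}t_i/(t_i-t_j)$. We have
$$L_0=\prod_{i=1}^s(1+i^{-2})\le\frac{\sinh\pi}\pi<4,\qquad |L_j|=\frac{2L_0}{t_j}\cdot\frac{(s!)^2}{(s-j)!\,(s+j)!}\quad(j\ge1).$$
The last fraction equals $\prod_{i=1}^j\big(1-\frac j{s+i}\big)\le e^{-j^2/(2s)}$. Hence, for all $j$,
$$|L_j|\le8e^{-j^2/(2s)}/t_j.\tag{6}$$

**Two random measures.** Independently for each $j$, create a Poisson number of new atoms, with mean $\lambda_j=h|L_j|/t_j$, each of mass $p_j=\varepsilon t_j/h$. Let $\xi_0$ consist of the atoms with $L_j>0$. Let $\xi_1$ consist of the atoms with $L_j<0$, together with diffuse mass $\varepsilon$. For $1\le r\le s$, interpolation gives
$$\sum_{L_j>0}\lambda_jp_j^r=\sum_{L_j<0}\lambda_jp_j^r+\varepsilon\,\mathbf 1[r=1].\tag{7}$$

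Consider an equality pattern on at most $s$ draws. By the factorial moment formula for Poisson variables, its expected mass under the product measure is a product over its blocks. A block of size $r$ contributes the left side of (7) for $\xi_0$, and the right side for $\xi_1$. The two expected masses are therefore equal.

Choose $T,T'$ uniformly and independently, and put
$$H_+=H(\xi_1+b_T,\ \xi_0+b'_{T'}),\qquad H_-=H(\xi_0+b_T,\ \xi_1+b'_{T'}).$$
In $H_\sigma$ the diffuse part has label $\sigma$. Expanding according to which draws come from $b_T$ and $b'_{T'}$, and using the independence of $\xi_0$ and $\xi_1$, gives
$$\mathbb EH_+=\mathbb EH_-.\tag{8}$$

**Tail bounds.** Let $Z$ be the number of Poisson atoms and $X$ their total mass. By (6), $\mathbb EZ\le8h\sum_jt_j^{-2}\le11h$. Thus
$$\Pr[Z>40h]\le e^{11h(e-1)-40h}\le e^{-20s}.$$
For $0\le z\le40s$ we have $zp_j\le t_j/(2s)$, so
$$\log\mathbb Ee^{zX}=\sum_j\lambda_j(e^{zp_j}-1)\le z\varepsilon\sum_j|L_j|e^{t_j/(2s)}\le28z\varepsilon\le z/2.$$
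In particular $\Pr[X>1]\le e^{-20s}$. The event $\mathcal G=\{Z\le40h,\ X\le1\}$ therefore fails with probability at most $2e^{-20s}$. Since $(2+X)^{4s}\le16^se^{2sX}$, Cauchy–Schwarz gives
$$\mathbb E\big[(2+X)^{2s};\mathcal G^c\big]\le\sqrt2\,(4\sqrt e)^se^{-10s}<\tfrac12(2e)^{-2s}.\tag{9}$$

**A wrong sign.** Suppose that $M>0$, and that $\sigma H_\sigma\ge0$ throughout $\mathcal G$ for both signs $\sigma$. Each class has total mass at most $2+X$, so $|H_\sigma|\le M(2+X)^{2s}$. Applying Lemma 10 conditionally on $\xi_0,\xi_1$, and then (9), we get
$$\sigma\,\mathbb EH_\sigma\ge M\Big(\Pr[\mathcal G]\,(2e)^{-2s}-\mathbb E\big[(2+X)^{2s};\mathcal G^c\big]\Big)>0$$
for both signs. This contradicts (8).

So if $M>0$, some outcome in $\mathcal G$ has $\sigma H_\sigma<0$, which also forces both classes to be nonempty. If $M=0$, take any outcome in $\mathcal G$ with $T=T'=[s]$. In either case, normalize the two classes.

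The class without a diffuse part has at most $40h+s\le m$ atoms, so (5) applies. The diffuse part makes up at least $\varepsilon/3$ of its class, and its score satisfies $\sigma F\le0$. Lemma 3 and $k\to\infty$ give error at least $\varepsilon/12$. ∎

## Appendix B. Proof of Theorem 14

**An online learner.** Both classes are nonempty, so the offset of the separator satisfies $|b|\le1$. Novikoff's theorem, applied to the points $(x,1)$, shows that the Perceptron makes at most $B=4/\gamma^2$ updates on correctly labeled examples.

Maintain weighted copies of the Perceptron, starting from one copy of weight $1$, and predict by weighted majority. After a mistake, split each erring copy in two. One is updated and gets $1/20$ of the copy's weight. The other is unchanged and gets $3/5$ of it. Each mistake multiplies the total weight by at most $0.825$.

Suppose that the sequence contains $k$ mislabeled examples. The copy that accepts exactly the updates on correct labels has weight at least $20^{-B}(3/5)^k$. Comparing weights, the learner makes at most $16B+2.7k$ mistakes. Since $s\ge160B$, erring on all of the first $s+1$ examples requires $k\ge(s+1)/3$.

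**The base learner.** Run this procedure on examples from $\widehat Q$. Let $h_j$ be its predictor after $j$ examples, let $E_j$ be the event that it erred on all of them, and put $a_j=\Pr[E_j]$, with $a_0=1$. By (1), each example is mislabeled with probability at most $\rho$. A union bound gives
$$a_{s+1}\le2^{s+1}\rho^{(s+1)/3}=\lambda^{-(s+1)},\qquad\text{where }\lambda=\frac1{2\rho^{1/3}}.$$
Define
$$A(S,x)=\frac1\Lambda\sum_{j=0}^s\lambda^j\,\mathbf 1_{E_j}\,h_j(x),\qquad\Lambda=\sum_{j=0}^s\lambda^j.$$

**Its error.** Put $V=\sum_{j=0}^s\lambda^ja_j\ge1$. The weights $\lambda^j\mathbf 1_{E_j}/V$ define a probability distribution $\Pi$ on predictors, and $F(x)=(V/\Lambda)\,\mathbb E_{h\sim\Pi}h(x)$. The average error of these predictors under $\widehat Q$ is
$$\frac1V\sum_{j=0}^s\lambda^ja_{j+1}=\frac{V-1+\lambda^{s+1}a_{s+1}}{\lambda V}\le\frac1\lambda.$$
By (1), their average error under $Q$ is at most $2\rho^{1/3}+\rho\le3\rho^{1/3}$. By Markov's inequality, the examples misclassified with $\Pi$-probability at least $1/3$ have $Q$-measure at most $9\rho^{1/3}$. Every other example has $yF(x)\ge1/(3\Lambda)$. Lemma 3 gives
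$$\mathrm{Err}\le9\rho^{1/3}+e^{-J/(18\Lambda^2)},$$
which is at most $10\rho^{1/3}$ for large $J$. ∎

## References

- P. Auer and P. Long. Structural results about on-line learning models with and without queries. *Machine Learning*, 1999.
- L. Breiman. Bagging predictors. *Machine Learning*, 1996.
- B. Bukh. Bounds on equiangular lines and on related spherical codes. *SIAM J. Discrete Math.*, 2016.
- Y. Dagan and V. Feldman. Interaction is necessary for distributed learning with privacy or communication constraints. *STOC*, 2020. arXiv:1911.04014.
- V. Feldman and B. Ghazi. On the power of learning from $k$-wise queries. *ITCS*, 2017. arXiv:1703.00066.
- B. Gärtner and M. Jaggi. Coresets for polytope distance. *SoCG*, 2009.
- K. G. Larsen. Bagging is an optimal PAC learner. *COLT*, 2023. arXiv:2212.02264.
- S. Laxman, S. Mittal and R. Venkatesan. Error correction in learning using SVMs. arXiv:1301.2012, 2013.
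- N. Littlestone and M. Warmuth. The weighted majority algorithm. *Information and Computation*, 1994.
- M. Minsky and S. Papert. *Perceptrons*. MIT Press, 1969.
- S. Moran, M. Snir and U. Manber. Applications of Ramsey's theorem to decision tree complexity. *J. ACM*, 1985.
- A. Novikoff. On convergence proofs on perceptrons. *Symposium on the Mathematical Theory of Automata*, 1962.
- S. Raskhodnikova, D. Ron, A. Shpilka and A. Smith. Strong lower bounds for approximating distribution support size and the distinct elements problem. *SIAM J. Comput.*, 2009.
- D. Rawal and N. Zhivotovskiy. Majority-of-three is optimal. arXiv:2606.13614, 2026.
- R. Špalek. A dual polynomial for OR. arXiv:0803.4516, 2008.
- Y. Wu and P. Yang. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Annals of Statistics*, 2019.
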